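\documentclass[a4paper,11pt]{article}
\usepackage{latexsym, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title{Green bin packing with logarithmically many extra bins\\ and no extra energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em green bin packing} (GBP), a unit-capacity bin of load $x$ consumes energy $\max\{0,\beta(x-G)\}$, and the cost of a packing is its number of bins plus its energy.
The {\em constrained} variant (CGBP) asks for the fewest bins under an energy budget $U$.
Gong and Mumey gave an APTAS and a $\frac32$-approximation for both problems, with $\beta$, $G$ and $U$ in the input.
In the same setting, we give a randomized algorithm that runs in expected polynomial time, achieves $OPT+O(\log OPT)$ for both problems, and never exceeds the budget.
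This matches the best bound known for classic bin packing.
The bound on the number of bins extends to any number of simultaneous budgets, each on a convex, non-decreasing, polynomial-time computable function of the load that vanishes at $0$.
For GBP and CGBP we also obtain $(1+\epsilon)OPT+1$ deterministically, in time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ times a fixed polynomial.
Finally, for all fixed rational $\beta\ge0$ and $G\in(0,1]$, we approximate GBP within the absolute ratio $\frac{3+2\beta(1-G)}{2+2\beta(1-G)}$.
This ratio is optimal unless P$=$NP, which answers a question of Gong and Mumey.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of {\em bin packing} (BP) consists of $n$ items with sizes in $(0,1]$, to be distributed over as few bins of capacity $1$ as possible.
Motivated by servers with a limited supply of carbon-free power, Bibbens et al.~\cite{BSS25} added an energy cost to this model.
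The first $G$ units of load in each bin are free, and every further unit costs $\beta$.
In {\em green bin packing} (GBP) one minimizes the sum of the number of bins and the energy.
In {\em constrained green bin packing} (CGBP), introduced by Gong and Mumey~\cite{GM26}, one minimizes the number of bins among the packings of energy at most $U$.
Both problems contain BP as the case $\beta=0$.
We ask whether they can be approximated as well as BP itself.

All algorithms in this paper are offline.
An algorithm has {\em absolute ratio} $\alpha$ if its objective value is always at most $\alpha\cdot OPT$, and {\em asymptotic ratio} $\alpha$ if this holds up to an additive constant.
An {\em APTAS} achieves asymptotic ratio $1+\epsilon$ in polynomial time for each fixed $\epsilon>0$.
It is an {\em AFPTAS} if the time is also polynomial in $1/\epsilon$.
We write $\log x$ for $\log_2\max\{x,2\}$.

\subsection{BP and load-dependent costs}

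No polynomial-time algorithm for BP has absolute ratio below $\frac32$ unless P$=$NP~\cite{GJ79}.
The first APTAS is due to Fernandez de la Vega and Lueker~\cite{FL81}.
Karmarkar and Karp~\cite{KK82} rounded the configuration linear program (LP) to $OPT+O(\log^2OPT)$ bins.
Rothvoss~\cite{Rot13} lowered the error to $O(\log OPT\cdot\log\log OPT)$, and Hoberg and Rothvoss~\cite{HR17} to $O(\log OPT)$, both with randomized algorithms.
Jansen et al.~\cite{JKMS13} showed that $OPT+1$ bins can be reached in time $2^{O(OPT\log^2OPT)}$ times a polynomial.

Additive lower bounds are recent.
A preprint of OpenAI~\cite{OAI26} shows that every constant additive error is NP-hard to achieve, and Doron-Arad~\cite{Dor26} extends this to error $o(\log^*OPT)$.
Ripatti~\cite{Rip26} shows that the additive gap of the configuration LP can be $\Omega(\sqrt{\log OPT/\log\log OPT})$.

Costs that depend on the load have also been studied.
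Alon et al.~\cite{AAWY98} gave approximation schemes for scheduling on identical machines under a class of convex load costs.
Epstein and Levin~\cite{EL17} gave an AFPTAS for bin packing in which the cost of a bin is a non-decreasing function of its load.
Their model includes GBP, but the additive term is measured in units of the cost of a full bin.
Here that cost is $1+\beta(1-G)$, which is unbounded when $\beta$ belongs to the input.
Their model also has no budget constraint.

\subsection{GBP and its constrained variant}

Most of~\cite{BSS25} concerns online algorithms.
For the offline problem with constant $\beta$ and $G$, that paper gives an APTAS and shows that an absolute ratio below
\[
\rho(\beta,G)=\frac{3+2\beta(1-G)}{2+2\beta(1-G)}
\]
would imply P$=$NP.

The work closest to ours is that of Gong and Mumey~\cite{GM26}, who allow $\beta$, $G$ and $U$ to be part of the input.
If an optimal packing has $m$ bins, their scheme generates a packing with at most $(1+\epsilon)m+1$ bins and no more energy.
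This is an APTAS for both GBP and CGBP.
It is based on enumeration, with a time bound of the form $n^{2^{O(\epsilon^{-3}\log(1/\epsilon))}}$.
They deduce an absolute ratio of $\frac32$ for both problems.
This equals $\rho(\beta,G)$ only when $\beta=0$ or $G=1$, and they ask whether the lower bound $\rho(\beta,G)$ is tight for other parameters.

\subsection{Our contributions}

Our main result (Theorem~\ref{thm:main}) replaces $(1+\epsilon)m+1$ by $m+O(\log m)$, still with no increase in energy.
The algorithm is randomized, its guarantee always holds, and its expected running time is polynomial.
A deterministic version uses $m+O(\log^2m)$ bins.
The hidden constants do not depend on $\beta$, $G$ or $U$, so in particular both problems have an AFPTAS.
The same bounds on the number of bins hold under arbitrarily many simultaneous budgets, provided that each energy function is convex, non-decreasing, zero at $0$ and computable exactly in polynomial time.
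For example, one may impose a separate budget for each of many forecasts of $G$.
Convexity cannot be weakened to superadditivity unless P$=$NP (Theorem~\ref{thm:convex}).

The obstacle to using the rounding methods for BP is that they discard items and repack them in new bins.
This can raise the energy, and no increase is allowed.
We use the fact that subtracting a linear function from an energy function changes the energy of all packings by the same amount.
After some large items are removed, a suitable subtraction makes all loads up to a threshold $\tau$ free.
Every remaining item has size at most $\tau$, and loads above $3\tau$ are never needed.
Discarded items can then be repacked in few bins at no cost, and the rounding reduces to one call to a BP algorithm.
Any better additive bound for BP, relative to its configuration LP, therefore carries over.

The same reduction gives a deterministic scheme for GBP and CGBP with at most $m+\max\{1,\epsilon m\}$ bins and no extra energy (Theorem~\ref{thm:scheme}).
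Its running time is $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ times a polynomial that does not depend on $\epsilon$.

Lastly, we determine the absolute approximability of GBP for every fixed rational pair $(\beta,G)$ (Theorem~\ref{thm:ratio}).
If $G>0$ or $\beta=0$, the ratio $\rho(\beta,G)$ is attained in polynomial time.
If $G=0$ and $\beta>0$, every larger ratio is attained, but $\rho(\beta,0)$ itself is not unless P$=$NP.

Section~\ref{sec:pre} fixes the notation and states the results that we quote.
Sections~\ref{sec:log}, \ref{sec:scheme} and~\ref{sec:ratio} contain the additive approximation, the faster scheme and the tight absolute ratio.
Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

The items are $\mc I=\{1,\ldots,n\}$, with sizes $1\ge s_1\ge\cdots\ge s_n>0$.
All input numbers are rationals written in binary, and ``polynomial'' refers to the input length.
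For $X\subseteq\mc I$, put $S(X)=\sum_{i\in X}s_i$.
A {\em packing} $\sigma$ is a partition of the items into non-empty sets $X$, called bins, with {\em load} $S(X)\le1$.
Its number of bins is $b(\sigma)$.
Empty bins that arise in a construction are deleted.

\begin{definition}\label{def:energy}
An {\em energy function} is a convex non-decreasing function $f:[0,1]\to\mathbb R_{\ge0}$ with $f(0)=0$.
We require that, for rational $x$, the value $f(x)$ is rational and computable in time polynomial in the input length and the length of $x$.
The {\em $f$-energy} of a packing $\sigma$ is $E_f(\sigma)=\sum_{X\in\sigma}f(S(X))$.
For $f_{\beta,G}(x)=\max\{0,\beta(x-G)\}$, where $\beta\ge0$ and $G\in[0,1]$, we simply write $E(\sigma)$.
\end{definition}

\begin{problem}
{\em (GBP)} The input consists of the items, $\beta$ and $G$. Find a packing $\sigma$ of minimum {\em cost} $b(\sigma)+E(\sigma)$.
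\end{problem}

\begin{problem}\label{prob:multi}
{\em (Multi-budget CGBP)} The input consists of the items, energy functions $f_1,\ldots,f_K$ and budgets $U_1,\ldots,U_K$.
A packing $\sigma$ is {\em feasible} if $E_{f_k}(\sigma)\le U_k$ for every $k$.
Assuming that a feasible packing exists, find one with the fewest bins.
CGBP is the case $K=1$, $f_1=f_{\beta,G}$.
\end{problem}

For a BP instance $I$, let $LP(I)$ be the value of its configuration LP.
That is, $LP(I)$ is the least total weight of a non-negative weighting of the item sets that fit in a bin, such that each item lies in sets of total weight at least $1$.
For a non-negative non-decreasing function $\gamma$, a BP algorithm has {\em LP error $\gamma$} if it always uses at most $LP(I)+\gamma(LP(I))$ bins.
We use the following known results.

\begin{itemize}
\item[(F1)] BP has a deterministic polynomial-time algorithm with LP error $\gamma(t)=O(\log^2t)$~\cite{KK82}.
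It has a randomized algorithm with expected polynomial running time and LP error $\gamma(t)=O(\log t)$~\cite{HR17}.
(The LP in these papers allows a configuration to repeat an item, which can only lower its value.)

\item[(F2)] Suppose that a rational polyhedron is given by a separation oracle and a bound on the encoding length of each defining inequality.
The ellipsoid method decides whether it is empty, using time and oracle calls polynomial in this bound and the dimension~\cite{GLS88}.

\item[(F3)] Next Fit packs items of size at most $\tau$ and total size $Z$ into at most $2Z/\tau+1$ bins of capacity $\tau$, since any two consecutive bins have total load above $\tau$.

\item[(F4)] {\sc Partition} is NP-complete~\cite{GJ79}: given positive integers $w_1,\ldots,w_r\le W$ with sum $2W$, where $W$ is an integer, decide whether some of them sum to $W$.
\end{itemize}

We treat both problems through one kind of subroutine.

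\begin{definition}\label{def:test}
A {\em $\phi$-test} receives the items, the energy functions, arbitrary rational budgets and an integer $m\in\{1,\ldots,n\}$.
It either returns a feasible packing with at most $\phi(m)$ bins or fails.
It may fail only if no feasible packing has exactly $m$ bins.
\end{definition}

\begin{lemma}\label{lem:test}
With polynomially many calls to a $\phi$-test one can compute
\begin{itemize}
\item[1.] for Problem~\ref{prob:multi}, a feasible packing with at most $\phi(OPT)$ bins;
\item[2.] for given items, $\beta$ and $G$, a list of at most $n$ packings that contains, for every packing $\sigma^*$, a packing $\sigma$ with $b(\sigma)\le\phi(b(\sigma^*))$ and $E(\sigma)\le E(\sigma^*)$.
\end{itemize}
The second statement needs the test only for $K=1$ and $f_1=f_{\beta,G}$.
\end{lemma}
\begin{proof}
For the first statement, run the test for every $m$ and keep the best result.

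For the second, we treat each $m$ separately.
If $\beta=0$, one call with budget $0$ suffices.
Otherwise, let $D$ be the product of the denominators of $G,s_1,\ldots,s_n$.
Every packing has energy $\beta u/D$ for some $u\in\{0,\ldots,nD\}$, and we use only budgets of this form.
If the test fails for $u=nD$, no packing has $m$ bins and we skip $m$.
Otherwise, start with $u^-=-1$ and $u^+=nD$ and bisect.
A failure at the midpoint replaces $u^-$, and a success replaces $u^+$.
Stop when $u^+=u^-+1$.
Every packing with $m$ bins has energy above $\beta u^-/D$, and hence at least $\beta u^+/D$.
We add to the list the packing returned for $u^+$.
\end{proof}

\section{An additive $O(\log OPT)$ approximation for GBP and CGBP}\label{sec:log}

In this section we construct a test for Problem~\ref{prob:multi}.

\subsection{Handling large items}

We begin with a standard exchange argument for convex load costs; compare~\cite{AAWY98} and~\cite[Section~4.1]{GM26}.

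\begin{lemma}\label{lem:balance}
If there is a feasible packing with $m$ bins, then there is one with the following property.
If $T$ is its smallest load and item $i$ lies in a bin of load $L$, then $L-s_i\le T$.
\end{lemma}
\begin{proof}
Among the feasible packings with $m$ bins, take one that minimizes the sum of the squared loads.
Suppose that $L-s_i>T$, and move $i$ to a bin of load $T$.
The new loads $L-s_i$ and $T+s_i$ lie strictly between $T$ and $L$, and their sum is $T+L$.
So we still have a packing with $m$ bins.
By convexity, $f_k(L-s_i)+f_k(T+s_i)\le f_k(L)+f_k(T)$ for every $k$, so the packing is still feasible.
The sum of the squared loads has strictly decreased, a contradiction.
\end{proof}

We cannot enumerate the possible values of $T$, but we can enumerate the number $h$ of items larger than $T$.
This leads to the following definition.

\begin{definition}\label{def:core}
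Let $h\ge0$ and $p\ge1$ be integers with $h+p\le n$. Put
\[
\mc J=\{h+1,\ldots,n\},\qquad \tau=\max\Big\{s_{h+1},\frac{S(\mc J)}{2p}\Big\},\qquad c=\min\{1,3\tau\}.
\]
If $\tau\le1$, then for each $k$ put $a_k=f_k(\tau)/\tau$ and
\[
g_k(x)=\max\{0,f_k(x)-a_kx\},\qquad V_k=U_k-\sum_{i\le h}f_k(s_i)-a_kS(\mc J).
\]
The pair $(h,p)$ is a {\em core} if $\tau\le1$ and all $V_k\ge0$.
A {\em core packing} is a packing of $\mc J$ whose loads are at most $c$ and whose bins $X$ satisfy $\sum_Xg_k(S(X))\le V_k$ for every $k$.
The core is {\em solvable} if it has a core packing with at most $p$ bins.
\end{definition}

In every core we have
\begin{equation}\label{eq:core}
s_i\le\tau\le c\le3\tau\quad(i\in\mc J),\qquad S(\mc J)\le2p\tau.
\end{equation}

\begin{lemma}\label{lem:core}
The following statements hold.
\begin{itemize}
\item[1.] In every core, each $g_k$ is non-decreasing and vanishes on $[0,\tau]$.
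\item[2.] Adding the bins $\{1\},\ldots,\{h\}$ to a core packing gives a feasible packing of $\mc I$.
\item[3.] If some feasible packing has $m$ bins, then there is a solvable core with $h+p=m$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $f_k$ is convex and $f_k(0)=0$, the quotient $f_k(x)/x$ is non-decreasing on $(0,1]$.
It equals $a_k$ at $x=\tau$.
The first statement now follows from $g_k(x)=x\cdot\max\{0,f_k(x)/x-a_k\}$.
We also obtain
\begin{equation}\label{eq:linear}
f_k(x)\le a_kx+g_k(x)\quad\mbox{for all }x\in[0,1],\mbox{ with equality if }x\ge\tau.
\end{equation}
Summing over the bins of a core packing bounds its $f_k$-energy by $a_kS(\mc J)+V_k=U_k-\sum_{i\le h}f_k(s_i)$.
This gives the second statement.

For the third, take the packing of Lemma~\ref{lem:balance}, and let $h$ be the number of items of size greater than $T$.
Each of these items is alone in its bin, because a second item $i$ in that bin would have $L-s_i>T$.
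The other $p=m-h$ bins form a packing of $\mc J$.
They include a bin of load $T$, so $p\ge1$.
By Lemma~\ref{lem:balance}, their loads lie in $[T,T+s_{h+1}]\subseteq[T,2T]$.
Hence $T\le S(\mc J)/p\le2T$.
Together with $s_{h+1}\le T$, this gives $\tau\le T\le2\tau$.
In particular $\tau\le1$, and all $p$ loads lie in $[\tau,c]$.
Thus Eq.~(\ref{eq:linear}) holds with equality for each of them.
By feasibility, their $g_k$-values sum to at most $V_k$.
This also shows $V_k\ge0$, so $(h,p)$ is a solvable core.
\end{proof}

\subsection{Computing a fractional packing}

Fix a core, and let $\mc C$ be the family of all $C\subseteq\mc J$ with $S(C)\le c$, including the empty set.
We look for $x\in\mathbb R_{\ge0}^{\mc C}$ with
\begin{equation}\label{eq:lp}
\begin{aligned}
&\sum_{C}x_C=p,\\
&\sum_{C\ni i}x_C\ge1-\frac1n &&\forall i\in\mc J,\\
&\sum_{C}g_k(S(C))\,x_C\le V_k &&\forall k.
\end{aligned}
\end{equation}
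Following Karmarkar and Karp~\cite{KK82}, we apply the ellipsoid method to the dual with an approximate knapsack oracle.
The oracle rounds only the dual prices of the items.
This confines the error to the covering constraints and leaves the budgets exact.

\begin{lemma}\label{lem:lp}
A deterministic polynomial-time algorithm either finds a solution of~(\ref{eq:lp}) with polynomially many non-zero entries, or fails.
It does not fail on a solvable core.
\end{lemma}
\begin{proof}
For $\mc D\subseteq\mc C$, let $Q(\mc D)$ be the set of non-negative $(y,z,\lambda)\in\mathbb R^{\mc J}\times\mathbb R\times\mathbb R^K$ with
\begin{align}
&y(\mc J)=1,\qquad pz+\sum_kV_k\lambda_k\le1-\frac1n,\label{eq:dual1}\\
&y(C)\le z+\sum_k\lambda_kg_k(S(C))\qquad\forall C\in\mc D,\label{eq:dual2}
\end{align}
where $y(C)=\sum_{i\in C}y_i$.
Assume that the core is solvable.
We show how to find, for any rational point, an inequality of $Q(\mc C)$ that it violates.

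Non-negativity and~(\ref{eq:dual1}) are checked directly, so suppose that they hold.
Let $X_1,\ldots,X_p$ be a core packing, padded with empty sets if necessary. Then
\[
\sum_{j=1}^p\Big(y(X_j)-z-\sum_k\lambda_kg_k(S(X_j))\Big)\ge1-pz-\sum_k\lambda_kV_k\ge\frac1n.
\]
Since $p\le n$, some $X=X_j$ violates~(\ref{eq:dual2}) by at least $1/n^2$.

Put $\hat y_i=\lfloor2n^3y_i\rfloor$.
For each attainable $v\in\{0,\ldots,2n^3\}$, the knapsack dynamic program finds a set $C_v\subseteq\mc J$ of minimum total size with $\hat y(C_v)=v$.
For $v=\hat y(X)$ we have
\[
S(C_v)\le S(X)\le c,\qquad y(C_v)\ge\frac v{2n^3}\ge y(X)-\frac1{2n^2}.
\]
The functions $g_k$ are non-decreasing and $\lambda\ge0$, so this $C_v$ belongs to $\mc C$ and violates~(\ref{eq:dual2}).
We therefore find a violated inequality by checking all $C_v$ of size at most $c$.

With this oracle, (F2) declares $Q(\mc C)$ empty in polynomial time.
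Let $\mc D$ be the family of sets returned by the oracle.
All its answers are also correct for $Q(\mc D)$, so $Q(\mc D)$ is empty as well.
Now solve the polynomial-size LP
\[
\max\Big\{\theta:\ x\in\mathbb R^{\mc D}_{\ge0},\ \ \sum_{C\ni i}x_C\ge\theta\ \ \forall i,\ \ \sum_Cx_C\le p,\ \ \sum_Cg_k(S(C))x_C\le V_k\ \ \forall k\Big\}.
\]
It is feasible because $V_k\ge0$, and its value is at most $p$.
Its dual minimizes $pz+\sum_kV_k\lambda_k$ subject to non-negativity, $y(\mc J)=1$ and~(\ref{eq:dual2}).
As $Q(\mc D)$ is empty, the optimum exceeds $1-\frac1n$.
Adding weight $p-\sum_Cx_C$ to the empty set gives a solution of~(\ref{eq:lp}).

On an arbitrary core we run the same procedure.
We fail if the oracle ever finds no violated inequality, or if no solution of~(\ref{eq:lp}) results.
\end{proof}

\subsection{Rounding the fractional packing}

We extract from $x$ a list of bin capacities that respects all budgets at once.
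These capacities are then imposed on a BP algorithm by the familiar device of placing one large dummy item in each bin.

\begin{lemma}\label{lem:round}
From a solution of~(\ref{eq:lp}) with polynomial support, one can compute a core packing with at most $p+14\gamma(p+1)+28$ bins.
This takes polynomial time and one call to a BP algorithm with LP error $\gamma$.
\end{lemma}
\begin{proof}
Sort the sets in the support of $x$ by non-increasing total size.
In this order, assign them consecutive half-open intervals of lengths $x_C$ that partition $[0,p)$.
Let $C(t)$ be the set whose interval contains $t$, and put $c_j=S(C(j))$ for $j=1,\ldots,p-1$.
Then $S(C(t))\ge c_j$ for $t\le j$, and $S(C(t))\le c_j$ for $t\ge j$.
Since each $g_k$ is non-negative and non-decreasing,
\begin{equation}\label{eq:cap}
\sum_{j=1}^{p-1}g_k(c_j)\le\sum_{j=1}^{p-1}\int_{j-1}^jg_k\big(S(C(t))\big)\,dt\le\sum_Cg_k(S(C))\,x_C\le V_k.
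\end{equation}

Let $I'$ be the BP instance with bin capacity $7\tau$ that consists of $\mc J$ and $p-1$ {\em dummies}, where dummy $j$ has size $7\tau-c_j$.
By Eq.~(\ref{eq:core}), each dummy has size at least $4\tau$, so no two dummies fit together.

We claim that $LP(I')\le p+1$.
For $t\in[0,1)$, let $C'(t)=C(t)$.
For $t\in[j,j+1)$ with $j\ge1$, let $C'(t)$ consist of $C(t)$ and dummy $j$.
Each $C'(t)$ has total size at most $7\tau$.
Give each set a weight equal to the measure of the values $t$ at which it occurs as $C'(t)$.
The total weight is $p$.
Every dummy is covered with weight $1$, and every item of $\mc J$ with weight at least $1-\frac1n$.
Adding weight $\frac1n$ to each singleton $\{i\}$, $i\in\mc J$, proves the claim.

The BP algorithm thus packs $I'$ into at most $p+1+\gamma(p+1)$ bins.
Exactly $p-1$ of them contain a dummy.
We keep these bins and delete the dummies, so that the $j$-th kept bin has load at most $c_j\le c$.
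The items in the other bins have total size at most $7\tau(\gamma(p+1)+2)$, and each has size at most $\tau$.
By (F3), they can be repacked into at most $14\gamma(p+1)+29$ bins of load at most $\tau$.
Every $g_k$ vanishes on these loads.
By Eq.~(\ref{eq:cap}) and the monotonicity of $g_k$, the result is a core packing, and it has the stated number of bins.
\end{proof}

\subsection{The complete algorithm}

Given $m$, we go through the at most $m$ cores with $h+p=m$ and apply Lemma~\ref{lem:lp} to each.
As soon as a solution of~(\ref{eq:lp}) is found, we round it by Lemma~\ref{lem:round}, add the bins $\{1\},\ldots,\{h\}$, and return the result.
If no solution is found, we fail.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with expected polynomial running time that always achieves the following, with absolute constants in the $O$-notation.
\begin{itemize}
\item[1.] For multi-budget CGBP, and in particular for CGBP, it returns a feasible packing with at most $OPT+O(\log OPT)$ bins.
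\item[2.] Given the items, $\beta$ and $G$, it returns at most $n$ packings such that, for every packing $\sigma^*$, one of them, $\sigma$, satisfies
\[
b(\sigma)\le b(\sigma^*)+O(\log b(\sigma^*))\qquad\mbox{and}\qquad E(\sigma)\le E(\sigma^*).
\]
\item[3.] For GBP, it returns a packing of cost at most $OPT+O(\log OPT)$.
\end{itemize}
A deterministic polynomial-time algorithm achieves the same with $\log^2$ in place of $\log$.
\end{theorem}
\begin{proof}
By the second statement of Lemma~\ref{lem:core} and by Lemma~\ref{lem:round}, any packing returned by the above procedure is feasible and has at most
\begin{equation}\label{eq:phi}
\phi(m)=m+14\gamma(m+1)+28
\end{equation}
bins.
If a feasible packing with $m$ bins exists, then one of the cores is solvable by the third statement of Lemma~\ref{lem:core}.
By Lemma~\ref{lem:lp}, the procedure then does not fail.
So it is a $\phi$-test.
The first two statements follow from Lemma~\ref{lem:test}, using either algorithm of (F1).
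For the third, return the cheapest packing of the list, and note that an optimal packing $\sigma^*$ has $b(\sigma^*)\le OPT$.
\end{proof}

Since $O(\log^2t)\le\epsilon t+O(\log^2(1/\epsilon))$, the deterministic algorithm is an AFPTAS whose running time does not depend on $\epsilon$.

\subsection{The role of convexity}

Every energy function is superadditive: $f(x+y)\ge f(x)+f(y)$ whenever $x+y\le1$.
In other words, splitting a bin never costs energy.
This weaker property does not even suffice for an APTAS.

\begin{theorem}\label{thm:convex}
Consider Problem~\ref{prob:multi} with one budget, where the function is non-decreasing, superadditive and given as a list of linear pieces, but need not be convex or continuous.
Unless P$=$NP, no polynomial-time algorithm has asymptotic ratio below $\frac32$.
\end{theorem}
\begin{proof}
Take an instance of {\sc Partition} and an integer $q\ge1$.
Put $u_t=(2W)^{t-q}$ for $t=0,\ldots,q$.
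For each $t\ge1$, create a {\em copy} of the instance with item sizes $u_tw_i/W$.
These sizes lie in $(u_{t-1},u_t]$.
Let $f(x)=0$ on $[0,u_0]$ and $f(x)=tx$ on $(u_{t-1},u_t]$.
The quotient $f(x)/x$ is non-decreasing, so $f$ is non-decreasing and superadditive.
Let the budget be $U=\sum_if(s_i)$.

If $L(i)$ is the load of the bin containing item $i$, then
\[
E_f(\sigma)-U=\sum_is_i\Big(\frac{f(L(i))}{L(i)}-\frac{f(s_i)}{s_i}\Big),
\]
and every term is non-negative.
So $\sigma$ is feasible exactly when no bin mixes two copies and each bin of copy $t$ has load at most $u_t$.
The optimum is therefore $2q$ for a yes-instance and at least $3q$ for a no-instance.
An algorithm with asymptotic ratio below $\frac32$ distinguishes these cases when $q$ is a large enough constant.
\end{proof}

\section{A faster APTAS with additive term $1$ for GBP and CGBP}\label{sec:scheme}

The bound of Theorem~\ref{thm:main} is below $(1+\epsilon)m+1$ once $m$ is large in terms of $\epsilon$.
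For small $m$, we solve the core with just one extra bin.
The method is geometric grouping~\cite{KK82} followed by dynamic programming, and the result is the analogue for cores of the bound of Jansen et al.~\cite{JKMS13} for BP.
In this section $K=1$, and we write $g$ and $V$ for $g_1$ and $V_1$.

\begin{lemma}\label{lem:one}
In deterministic time $2^{O(p\log^2p)}$ times a polynomial, one can either find a core packing with at most $p+1$ bins, or fail.
The algorithm does not fail on a solvable core.
\end{lemma}
\begin{proof}
Let $R=\lceil\log(6p)\rceil$ and $\Delta=2^{-R}\tau$, so that $\frac\tau{12p}<\Delta\le\frac\tau{6p}$.
An item of $\mc J$ is {\em tiny} if its size is at most $\Delta$.
Let $Z$ be the total size of the tiny items.
For $r=0,\ldots,R-1$, {\em class $r$} consists of the items of $\mc J$ with sizes in $(2^{-r-1}\tau,2^{-r}\tau]$.

We first build a rounded instance $\mc J'$.
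Put $d_r=\lfloor2^r/(2R)\rfloor$, and set aside the $d_r$ largest items of class $r$, or the whole class if it has fewer.
Over all classes, the items set aside have total size at most $\tau/2$.
Sort the rest of class $r$ by non-increasing size and cut it into groups of $d_r+1$ consecutive items, the last group possibly being smaller.
Round each size up to the largest size in its group.
The instance $\mc J'$ consists of these rounded items and of $N=\max\{0,\lfloor Z/\Delta\rfloor-p\}$ {\em grains} of size $\Delta$.

Suppose that there is a core packing with at most $p$ bins.
The rounded size of the item of rank $i>d_r$ in class $r$ is at most the original size of the item of rank $i-d_r$, so it can take the place of that item.
A bin whose tiny items have total size $z$ can hold $\lfloor z/\Delta\rfloor$ grains in their place, and these numbers sum to at least $N$.
No load increases.
Hence $\mc J'$ has a packing into at most $p$ bins of capacity $c$ whose $g$-values sum to at most $V$.

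We now show how to find such a packing.
If class $r$ has $n_r$ items of total size $S_r$, its number of groups is at most
\[
\frac{n_r}{d_r+1}+1\le2R\,2^{-r}n_r+1\le\frac{4RS_r}\tau+1.
\]
By Eq.~(\ref{eq:core}), there are at most $8pR+R\le9pR$ groups in all.
Each has at most $2^R\le12p$ items, and $N\le Z/\Delta\le24p^2$.
Describe a subset of $\mc J'$ by the vector that counts its grains and its items from each group.
The number of such vectors is at most
\[
M=(12p+1)^{9pR}(24p^2+1)=2^{O(p\log^2p)}.
\]
Let $F(j,v)$ be the least sum of $g$-values with which the vector $v$ can be packed into at most $j$ bins of capacity $c$.
Then $F(0,0)=0$, $F(0,v)=\infty$ for $v\ne0$, and
\[
F(j,v)=\min\{F(j-1,v-v')+g(S(v')):\ 0\le v'\le v,\ S(v')\le c\},
\]
where $S(v')$ is the total size described by $v'$.
This gives an optimal packing of $\mc J'$ into at most $p$ bins with $O(pM^2)$ evaluations.
We fail if its value exceeds $V$.

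Otherwise, restore the original sizes and process the bins one by one.
If bin $j$ has $N_j$ grains, remove them, and insert unpacked tiny items for as long as their total size stays at most $N_j\Delta$.
Again no load increases.
If some tiny item is left at the end, then each bin $j$ has received more than $(N_j-1)\Delta$.
The tiny items left therefore have total size at most
\[
Z-N\Delta+p\Delta\le(2p+1)\Delta\le\frac\tau2.
\]
We put them in one new bin, together with the items set aside.
Its load is at most $\tau\le c$ and its $g$-value is $0$, so we have a core packing with at most $p+1$ bins.
\end{proof}

\begin{theorem}\label{thm:scheme}
Given the items, $\beta$, $G$ and $\epsilon\in(0,1]$, one can deterministically compute at most $n$ packings such that, for every packing $\sigma^*$, one of them, $\sigma$, satisfies
\begin{itemize}
\item[1.] $b(\sigma)\le b(\sigma^*)+\max\{1,\epsilon\,b(\sigma^*)\}$;
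\item[2.] $E(\sigma)\le E(\sigma^*)$.
\end{itemize}
The running time is $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ times a polynomial that does not depend on $\epsilon$.
In particular, a solution of value at most $(1+\epsilon)OPT+1$ for GBP or CGBP can be found within this time.
\end{theorem}
\begin{proof}
Use the deterministic algorithm of (F1) in Eq.~(\ref{eq:phi}).
There is an $m_0=O(\epsilon^{-1}\log^2(1/\epsilon))$ such that $\phi(m)\le(1+\epsilon)m$ for all $m\ge m_0$.
For these $m$ we use the test of Section~\ref{sec:log}.
For $m<m_0$ we apply Lemma~\ref{lem:one} to every core with $h+p=m$.
By Lemma~\ref{lem:core}, this is a test that returns at most $m+1$ bins.
Up to a polynomial factor, its running time is $2^{O(m_0\log^2m_0)}=2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$.
Lemma~\ref{lem:test} now gives the list.
For GBP we return its cheapest member.
For CGBP we return a member with the fewest bins among those of energy at most $U$.
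\end{proof}

The dependence on $1/\epsilon$ cannot be made polynomial unless P$=$NP.
Indeed, $\epsilon=1/n$ and $\beta=0$ would then solve BP with one extra bin, which is NP-hard~\cite{OAI26,Dor26}.

\section{A tight absolute approximation for GBP with fixed $\beta$ and $G$}\label{sec:ratio}

In this section $\beta\ge0$ and $G\in[0,1]$ are rational constants. Put
\[
B=\beta(1-G),\qquad\epsilon=\frac1{2+2B}\le\frac12,\qquad\rho=\rho(\beta,G)=1+\epsilon.
\]
A full bin consumes energy $B$, so $\rho$ is the relative cost of adding one bin to two full bins.
When $OPT\ge2+2B$, we can afford the extra bin in Theorem~\ref{thm:scheme}.
When $OPT$ is smaller, the number of bins is bounded by a constant.
We then use the following lemma, a standard rounded dynamic program in the style of~\cite{Sah76}, which keeps one load exact.

\begin{lemma}\label{lem:dp}
Fix an integer $m\ge2$ and a rational $\delta>0$.
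In polynomial time one can compute a list of assignments of the items to $m$ bins with the following property.
For every packing with loads $L_1,\ldots,L_m$, some assignment in the list has loads $L'_1\le L_1$ and $L'_j\le L_j+\delta$ for all $j\ge2$.
\end{lemma}
\begin{proof}
Give item $i$ the integer weight $\lfloor ns_i/\delta\rfloor$.
The {\em state} of a partial assignment is the vector $(v_2,\ldots,v_m)$ of the total weights in bins $2,\ldots,m$.
We consider only states with all $v_j\le n/\delta$, of which there are polynomially many.
Process the items in order.
For each reachable state, keep one assignment that minimizes the true load of bin $1$.
The list consists of the assignments kept at the end.
Consider the one with the same state as the given packing.
It has $L'_1\le L_1$, and $L'_j\le\frac\delta n(v_j+n)\le L_j+\delta$ for $j\ge2$.
\end{proof}

The next lemma deals with an optimum that consists of two almost full bins.

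\begin{lemma}\label{lem:two}
Suppose that $S(\mc I)=2-\eta$ with $\eta\ge0$.
In polynomial time one can find a packing $\sigma$ with at most three bins and the following property.
If $b(\sigma)=3$ and $\eta\le\min\{G,\frac{1-G}2\}$, then $E(\sigma)\le2B-2\beta\eta$.
\end{lemma}
\begin{proof}
Next Fit uses at most three bins, since four would have total load above $2$.
If it uses three and the two lightest fit together, merge these two.
Call the result $\sigma$.

Suppose that $\sigma$ has three bins, with loads $\ell_1\ge\ell_2\ge\ell_3$, and that $\eta\le\min\{G,\frac{1-G}2\}$. Then
\[
2<(\ell_1+\ell_3)+(\ell_2+\ell_3)=2-\eta+\ell_3,
\]
so $\ell_3>\eta$.
If $\ell_2\le G$, only the first bin can consume energy, and $E(\sigma)\le B\le2B-2\beta\eta$ because $2\eta\le1-G$.
If $\ell_2>G$, then $\min\{\ell_3,G\}\ge\eta$ gives
\[
E(\sigma)=\beta\Big(S(\mc I)-\sum_{j=1}^3\min\{\ell_j,G\}\Big)\le\beta(2-\eta-2G-\eta)=2B-2\beta\eta,
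\]
as required.
\end{proof}

The third statement below is the lower bound of Bibbens et al.~\cite[Theorem~5.4]{BSS25}.
We include a short proof for completeness.

\begin{theorem}\label{thm:ratio}
Fix rational $\beta\ge0$ and $G\in[0,1]$.
The following statements hold for deterministic polynomial-time algorithms for GBP.
\begin{itemize}
\item[1.] If $G>0$ or $\beta=0$, the absolute ratio $\rho(\beta,G)$ is achievable.
\item[2.] If $G=0$ and $\beta>0$, the absolute ratio $\rho(\beta,0)+\xi$ is achievable for every fixed $\xi>0$, but $\rho(\beta,0)$ is not unless P$=$NP.
\item[3.] No absolute ratio below $\rho(\beta,G)$ is achievable unless P$=$NP.
\end{itemize}
\end{theorem}
\begin{proof}
If $B>0$, fix a rational $\delta>0$ with $\delta\le\min\{\frac\epsilon\beta,\frac{1-G}4\}$.
We also require $\delta\le G/2$ if $G>0$, and $\delta\le\xi/\beta$ if $G=0$.
The algorithm returns the cheapest of the following packings:
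\begin{itemize}
\item[(a)] all items in one bin, if they fit;
\item[(b)] the packings of Theorem~\ref{thm:scheme} for the above $\epsilon$;
\item[(c)] for each integer $m$ with $2\le m<2+2B$, the assignments of Lemma~\ref{lem:dp} in which all loads are at most $1$;
\item[(d)] the packing of Lemma~\ref{lem:two}, if $S(\mc I)\le2$.
\end{itemize}
This takes polynomial time.
Let an optimal packing have $m\le OPT$ bins, with loads $L_1\ge\cdots\ge L_m$.
If $m=1$, then (a) is optimal.
If $OPT\ge2+2B=1/\epsilon$, then (b) contains a packing of cost at most $OPT+\max\{1,\epsilon m\}\le\rho\cdot OPT$.
So assume that
\begin{equation}\label{eq:small}
2\le m\le OPT<2+2B.
\end{equation}
In particular $B>0$, so $\delta$ is defined.

Suppose first that $L_2\le1-\delta$.
Then the assignment promised by Lemma~\ref{lem:dp} has all loads at most $1$, so it appears in (c).
Its cost is at most $OPT+(m-1)\beta\delta\le OPT+\epsilon m\le\rho\cdot OPT$.

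Suppose now that $L_2>1-\delta$.
Then $L_1$ and $L_2$ exceed $G$, and $\beta\delta\le\frac12$ gives
\[
OPT\ge m+2\beta(1-\delta-G)\ge m+2B-1.
\]
By Eq.~(\ref{eq:small}), this forces $m=2$.
Thus $\eta=2-S(\mc I)$ satisfies $0\le\eta<2\delta$, and
\[
OPT=2+2B-\beta\eta.
\]
Let $\sigma$ be the packing in (d).
If it has at most two bins, its cost is at most
\[
2+2B=OPT+\beta\eta\le OPT+2\epsilon\le\rho\cdot OPT.
\]
If it has three bins and $G>0$, then $\eta\le\min\{G,\frac{1-G}2\}$ by the choice of $\delta$.
By Lemma~\ref{lem:two} and $\rho\le2$, its cost is at most
\[
3+2B-2\beta\eta\le\rho(2+2B)-\rho\beta\eta=\rho\cdot OPT.
\]
If it has three bins and $G=0$, we use that all packings have the same energy $\beta S(\mc I)$.
The cost of $\sigma$ is then
\[
OPT+1=OPT+\epsilon(OPT+\beta\eta)\le\rho\cdot OPT+\beta\delta\le(\rho+\xi)OPT.
\]
This proves both upper bounds.

For the hardness in the second statement, take an instance of {\sc Partition} and use the sizes $w_i/(W+\frac12)$.
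A set of items fits in a bin exactly when its weights $w_i$ sum to at most $W$.
So two bins suffice exactly for yes-instances.
Moreover $1<S(\mc I)<2$.
For a yes-instance we thus have $OPT=2+\beta S(\mc I)<1/\epsilon$, and a packing with three or more bins costs at least $OPT+1>\rho\cdot OPT$.
An algorithm with ratio $\rho$ would therefore return two bins exactly on the yes-instances.

For the third statement, let $\alpha<\rho$.
Fix a rational $t\in(0,\frac12)$ with $\alpha(2+2B)<3+2B-2\beta t$.
Use two items of size $1-t$ and items of sizes $tw_i/W$.
The first two items lie in different bins, so two bins suffice exactly for yes-instances, and in that case $OPT\le2+2B$.
Every packing with three or more bins costs at least $3+2f_{\beta,G}(1-t)\ge3+2B-2\beta t$.
So an algorithm with ratio $\alpha$ would decide {\sc Partition}.
\end{proof}

The first statement does not extend to parameters given in the input, unless P$=$NP.
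Take $G=\frac{W+1}{W+2}$, $\beta=W+2$ and the sizes $Gw_i/W$.
Then $\rho(\beta,G)=\frac54$.
Since $G(W+1)/W>1$, the optimum is $2$ for a yes-instance of {\sc Partition} and at least $3$ otherwise.

\section{Conclusions}\label{sec:con}

We have shown that GBP and CGBP, with all parameters in the input, can be solved with additive error $O(\log OPT)$ in expected polynomial time and without exceeding the energy budget.
For the number of bins, the same holds under any number of budgets on energy functions as in Definition~\ref{def:energy}.
For fixed rational $\beta$ and $G$, the threshold for the absolute ratio of GBP is $\rho(\beta,G)$, unless P$=$NP.

A smaller order of additive error would also improve the bound of~\cite{HR17} for BP.
Our reduction transfers guarantees measured against the configuration LP, and by~\cite{Rip26} no such guarantee can be $o(\sqrt{\log OPT/\log\log OPT})$.
We do not know whether additive guarantees for BP measured against the integral optimum also transfer.
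The extension to bins of different capacities, proposed in~\cite{GM26}, is not addressed here.
The exchange in Lemma~\ref{lem:balance} relies on identical bins, so that model seems to need a different structural argument.

\begin{thebibliography}{99}

\bibitem{AAWY98}
N.~Alon, Y.~Azar, G.~J. Woeginger and T.~Yadid.
Approximation schemes for scheduling on parallel machines.
{\em Journal of Scheduling}, 1:55--66, 1998.

\bibitem{BSS25}
J.~Bibbens, C.~Sigrist, B.~Sun, S.~Kamali and M.~Hajiesmaili.
Green bin packing.
arXiv:2510.26968, 2025.

\bibitem{Dor26}
I.~Doron-Arad.
Additive $\Omega(\log^* \mathrm{OPT})$ gap for bin packing with three items per bin.
arXiv:2611.09447, 2026.

\bibitem{EL17}
L.~Epstein and A.~Levin.
An AFPTAS for variable sized bin packing with general activation costs.
{\em Journal of Computer and System Sciences}, 84:79--96, 2017.

\bibitem{FL81}
W.~Fernandez de la Vega and G.~S. Lueker.
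Bin packing can be solved within $1+\epsilon$ in linear time.
{\em Combinatorica}, 1:349--355, 1981.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
{\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
Freeman, 1979.

\bibitem{GM26}
M.~Gong and B.~Mumey.
Offline green bin packing and its constrained variant.
arXiv preprint, February 2026.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
{\em Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{HR17}
R.~Hoberg and T.~Rothvoss.
A logarithmic additive integrality gap for bin packing.
In {\em Proceedings of SODA}, 2017. arXiv:1503.08796.

\bibitem{JKMS13}
K.~Jansen, S.~Kratsch, D.~Marx and I.~Schlotter.
Bin packing with fixed number of bins revisited.
{\em Journal of Computer and System Sciences}, 79:39--49, 2013.

\bibitem{KK82}
N.~Karmarkar and R.~M. Karp.
An efficient approximation scheme for the one-dimensional bin-packing problem.
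In {\em Proceedings of FOCS}, pages 312--320, 1982.

\bibitem{OAI26}
OpenAI.
Additive hardness and unbounded configuration gaps in bin packing.
Preprint, \url{https://github.com/openai/math}, September 2026.

\bibitem{Rip26}
A.~Ripatti.
Slot trees and the additive configuration gap in bin packing.
arXiv:2612.24601, 2026.

\bibitem{Rot13}
T.~Rothvoss.
Approximating bin packing within $O(\log \mathrm{OPT}\cdot\log\log \mathrm{OPT})$ bins.
In {\em Proceedings of FOCS}, 2013. arXiv:1301.4010.

\bibitem{Sah76}
S.~Sahni.
Algorithms for scheduling independent tasks.
{\em Journal of the ACM}, 23:116--127, 1976.

\end{thebibliography}

\end{document}
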